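# Exact Thompson Sampling Has Nearly Optimal Regret in Online Pricing with Monotone Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who posts prices knows that the conversion rate decreases with the price and is usually small. Thompson Sampling can encode both facts in a prior over whole demand curves. Its known guarantees with such priors average over the curve, assume a parametric model, or keep the number of prices fixed. We give an explicit prior on decreasing step functions under which Thompson Sampling, using the exact posterior, has expected regret $\tilde O(P^{2/3})$ on every monotone demand curve bounded by $1/2$, where $P$ is the optimal total profit. The bound is minimax optimal up to logarithms and polylogarithmic in the number of prices. Without tuning, the same policy adapts to the size of the conversion rates, the number of distinct valuations, and the size of the set of nearly optimal prices. Its instance-dependent bound is locally optimal, up to logarithms, above the level $\sqrt P$. By contrast, the uniform prior on monotone curves has linear regret on fine price grids.

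## 1. Introduction

We consider a seller with unlimited supply who offers a price to each of $N$ buyers and sees only whether the offer is accepted [1]. Trovò, Paladino, Restelli and Gatti [2] identify two properties that separate this problem from a generic Multi-Armed Bandit (MAB): conversion rates are *monotone* in the price, and they are *low*. They build both properties into Upper Confidence Bound (UCB) policies. Their experiments show gains that often grow with the number $K$ of prices, although their regret bounds still contain one term per price. They leave open how to exploit the two properties with Thompson Sampling, and how to treat a continuum of prices.

The Bayesian procedure is easy to describe. Put a prior on monotone curves, draw a curve from the posterior, and post its best price. Whether this works on a fixed, arbitrary curve is much less clear. The prior must couple the prices strongly enough that most of them never need to be tried. This same coupling lets a few unlucky refusals depress the posterior at all higher prices, and the policy has no bonus to correct the error. We show that a suitable prior resolves this conflict.

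### 1.1. Related Works

The minimax regret of posted pricing is $N^{2/3}$ up to logarithms [1], and it is $\sqrt{kN}$ when buyers have $k\le N^{1/3}$ distinct valuations [3]. Zooming algorithms adapt to the set of nearly optimal arms [4, 5], including in pricing [6, 7]. These algorithms explore through explicit bonuses or schedules. Our complexity measure is a variance-sensitive version of the quantities used in that literature.

Thompson Sampling with monotone priors has been studied for a fixed set of transmission rates [8], and for pricing with constrained Gaussian processes [9]. The closest recent work [10] uses a parametric model of buyer segments and proves logarithmic regret on a fixed grid when segment labels are observed. General analyses of the exact posterior bound the regret averaged over the prior [11], or assume a finite parameter set [12].

For a fixed environment and a rich correlated prior, guarantees usually require modifying the posterior. The modifications include variance inflation [13], tempering [14], and an optimistic tilt [15]. Without them, Thompson Sampling can fail even in linear bandits [16], although it succeeds for suitably curved action sets [17]. To our knowledge, no minimax guarantee was known for exact posterior sampling over a nonparametric class of demand curves.

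Our proof borrows three ideas. The first is to compare the probability of a bad draw with that of an informative pull, following Agrawal and Goyal [18]. The others are mixtures of likelihood ratios [19] and the square-root martingale of Bayesian consistency theory [20].

### 1.2. Original Contributions

We introduce a prior whose steps have scale-free lengths and heights, and prove an instance-dependent regret bound for exact Thompson Sampling under it (Theorem 1). The bound gives the rates $N^{2/3}$ and $\sqrt{kN}$ simultaneously, improves automatically when conversion rates are low, and extends to a continuum of prices. Rates of this kind were known for specially designed policies. The new result is that Bayes' rule alone attains them. We also prove a matching local lower bound (Theorem 2), and show that the uniform monotone prior does not share the guarantee (Theorem 3).

### 1.3. Paper Organization

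Section 2 states the model. Section 3 presents the policy and its guarantee, and Section 4 the lower bounds. Section 5 discusses limitations. All theorems are proved in Appendix A.

## 2. Problem Formulation

### 2.1. Pricing Model

There are $K\ge2$ arms, with prices $a_i=i/K$. At round $t\le N$ the seller pulls an arm $i_t$. A sale occurs with unknown probability $\mu_{i_t}$, independently of the past. Let $i^*$ maximize $a_i\mu_i$, and define
$$r^*=a_{i^*}\mu_{i^*},\qquad P=Nr^*,\qquad \delta_i=1-a_i\mu_i/r^*.$$
We exclude the trivial case $r^*=0$. The pseudo-regret is $\overline R_N=r^*\,\mathbb E\sum_t\delta_{i_t}$. The curve $\mu$ is fixed, and is not drawn from a prior.

### 2.2. Properties of the Pricing Problem

We make the two assumptions of [2, Theorem 5], monotonicity and low conversion:
$$\tfrac12\ge\mu_1\ge\dots\ge\mu_K\ge0. \tag{1}$$
No bound sharper than $1/2$ is given to the seller. We measure the difficulty of a curve by
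$$\lambda(\varepsilon)=\mathrm{Leb}\{a\in(0,1]:a\,\mu_{\lceil Ka\rceil}\ge(1-\varepsilon)r^*\},\qquad B(\mu)=\sup_{\varepsilon>0}\min\Big\{\varepsilon P,\ \frac{\lambda(\varepsilon)}{\varepsilon^2}\Big\}.$$
The first term is the cost of ignoring relative profit differences of size $\varepsilon$. The second is the cost of resolving them. Near price $a$, this takes one test per interval of length $\varepsilon a$, and each test loses about $a/\varepsilon$.

## 3. Exploiting the Pricing Properties with Thompson Sampling

### 3.1. The Staircase Prior

Set $M=2N^2$, $\ell=4\log(KM)$ and $\gamma=\ell^{-6}$. A *level* is a multiple of $1/M$ in $[0,1]$. A *staircase* $S=(\mathbf x,\mathbf h)$ with $n\ge1$ steps consists of integer breakpoints and levels
$$0=x_0\le x_1\le\dots\le x_n=K,\qquad 1=h_0>h_1\ge\dots\ge h_n>h_{n+1}=0.$$
Repetitions are allowed. The curve of $S$ is $f_i=h_b$ for $x_{b-1}<i\le x_b$. Its prior probability is proportional to $W(S)\psi(f)$, where
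$$W(S)=\gamma^n\prod_{b=1}^n\frac1{1+x_b-x_{b-1}}\ \prod_{b=0}^n\frac1{1+M(h_b-h_{b+1})},\qquad \psi(f)=e^{-\ell^2(f_1-1/2)_+}.$$
The total weight is finite by Lemma 1(b) below. The factor $W$ gives comparable mass to every order of magnitude of step length and drop size. The factor $\psi$ is a soft form of the bound $\mu_1\le1/2$. Neither factor involves the profit.

### 3.2. Thompson Sampling with Low and Monotone Conversion Rates (TS-LM)

> **ALGORITHM 1: TS-LM**
>
> **for** $t\in\{1,\dots,N\}$ **do**
>
> 1. Draw a staircase, with curve $f^t$, from the posterior $\Pi_t$ given the first $t-1$ outcomes.
> 2. Pull $i_t\in\arg\max_i a_if^t_i$, breaking ties by a fixed rule, and observe the outcome.

The posterior factorizes over steps. It can therefore be sampled exactly by a forward recursion over pairs (breakpoint, level), as in change-point models [21], with $O(K^2M^2)$ arithmetic operations. Repetitions of a pair sum to a geometric series.

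**Theorem 1.** *There is an absolute constant $C$ such that, for all $K$, $N$ and every curve satisfying (1), the regret of TS-LM satisfies*
$$\overline R_N\le C\,\ell^{\,C}\,B(\mu).$$

**Corollary 1.** *Up to factors polylogarithmic in $KN$, the regret of TS-LM is at most:*

- *(a) $P^{2/3}\le(\mu_1N)^{2/3}$ on every curve satisfying (1);*
- *(b) $\sqrt{kP}$ if $\mu$ takes at most $k$ distinct positive values;*
- *(c) $A^{2/5}P^{3/5}$ if $\lambda(\varepsilon)\le A\sqrt\varepsilon$ for all $\varepsilon$, as for a strongly concave profit on a fine grid.*

Indeed, $\lambda\le1$ always holds, and each positive value of $\mu$ contributes at most $\varepsilon$ to $\lambda(\varepsilon)$. Taking $K=N$ extends these bounds to the best price in all of $[0,1]$, since rounding that price down costs at most $1$ in total.

If conversion rates may exceed $1/2$, the seller can record each sale with probability $1/2$. This halves the curve and leaves $\lambda$ unchanged, so the bounds still hold. The posterior is then exact for the thinned record.

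The proof transforms each bad posterior draw into draws that pull an informative arm and have comparable posterior weight. The main difficulty arises when the draw falls below the optimal conversion rate too early. The position of that fall is selected by the noise, and a union bound over positions would cost a factor $K$. We avoid this by replacing the fall with two falls, placed in windows determined by the true curve. The scale-free prior makes this replacement cost only a polylogarithmic factor.

## 4. Lower Bounds

Parts (a) and (b) of Corollary 1 match the worst-case rates of [1, 3]. The next result shows that $B$ is also the right quantity near an individual curve.

**Theorem 2.** *There are absolute constants $C_1,c>0$ with the following property. Let $\mu$ be monotone, with $\mu_1\le1/4$ and $B=B(\mu)\ge C_1\sqrt P$. Every policy has regret at least $cB$ on some curve $\mu'$ that satisfies (1),*
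$$\mu\le\mu'\le(1+5/\sqrt B)\,\mu,\qquad\text{and}\qquad B(\mu')\le3B.$$

TS-LM has regret $\tilde O(B)$ on all these curves. A policy designed for this neighbourhood of $\mu$ can therefore gain at most logarithmic factors in its worst case.

**Theorem 3.** *There is an absolute constant $C$ such that, if $K\ge CN$, Thompson Sampling with the uniform prior on $\{1\ge f_1\ge\dots\ge f_K\ge0\}$ has regret at least $N/16$ on the curve $\mu\equiv1/2$.*

On this curve TS-LM has regret $\tilde O(\sqrt N)$.

## 5. Conclusions and Future Works

Exact Thompson Sampling can exploit monotonicity and low conversion rates at nearly optimal cost, with only polylogarithmic dependence on the number of prices. The result is theoretical: the exponent of the logarithm is large and unoptimized, and we report no experiments. The prior uses the horizon through $M$ and $\ell$, and the analysis assumes evenly spaced prices and stationary demand. Removing these restrictions is left open.

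## Appendix A. Proofs of the theorems

### Appendix A.1. Proof of Theorem 1

#### A.1.1. Conventions

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $x\lesssim y$ for $x\le C\ell^Cy$. At round $t$, $T_i$ is the number of earlier pulls of arm $i$. For a set $I$ of arms, $T(I)$ and $V(I)$ count the earlier pulls and sales in $I$, and $L_I(g)$ is the likelihood of those outcomes under rates $g$. Put
$$\eta=\ell^{-2},\qquad d(p,q)=\frac{(p-q)^2}{\max(p,q)},$$
so that $(\sqrt p-\sqrt q)^2\le d(p,q)\le4(\sqrt p-\sqrt q)^2$.

We have $\overline R_N\le P$ and $B\ge\min(P,1)$. We may therefore assume that $P\ge1$, that $N\ge\ell^3$, and that $\ell$ exceeds any given absolute constant. In particular $B\ge1$.

We may also assume that every $\mu_i$ is a positive level. To see this, round $\mu$ up to such a curve $\tilde\mu$. The two runs can be coupled to agree with probability at least $1-N/M$, so their regrets differ by at most $1$. Moreover $\tilde P\le2P$, and $\tilde\lambda(\varepsilon)\le\lambda(2\varepsilon)$ for $\varepsilon\ge1/N$. Hence $B(\tilde\mu)\le4B(\mu)$.

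Finally, the prices in $[(1-\varepsilon)a_i,a_i]$ are counted in $\lambda(\delta_i+\varepsilon)$. Using this for $i^*$ with $\varepsilon=\sqrt{a_{i^*}/P}$, and using the definition of $B$, we get
$$B\ge\sqrt{a_{i^*}P},\qquad \lambda(\varepsilon)\le B\varepsilon^2\quad\text{for }\varepsilon\ge\varepsilon_0:=2B/P. \tag{A.1}$$

#### A.1.2. Splicing a staircase

In this subsection, distances between levels are measured in units of $1/M$. For a multiset $A$ of breakpoints or of levels, let $\Phi(A)$ be the product of $1/(1+\text{gap})$ over consecutive elements. Thus $W(S)=\gamma^n\Phi(\mathbf x)\Phi(\mathbf h)$. For points between $\min A$ and $\max A$, define
$$\chi_A(y)=1+\mathrm{dist}(y,A),\qquad \beta(X\mid A)=\Phi(A\cup X)/\Phi(A),$$
where unions keep multiplicities.

Set $f_0=1$ and $f_{K+1}=0$. Take integers $0\le u\le v\le j\le K$ such that $[u,j]$ contains a breakpoint, and levels $w,q\in(0,1)$ with $f_u\ge w\ge q\ge f_{j+1}$. Let $X=\{x_b,\dots,x_{b'}\}$ be the breakpoints in $[u,j]$, and let $Y=\{h_{b+1},\dots,h_{b'}\}$. Then $h_b=f_u$, $h_{b'+1}=f_{j+1}$ and $|Y|=|X|-1$.

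The *splice* $S'$ replaces $X$ by $\{u,v,j\}$ and $Y$ by $\{w,q\}$. Its curve $f'$ equals $w$ on $(u,v]$, $q$ on $(v,j]$, and $f$ elsewhere. The staircase $S$ can be recovered from $(S',u,j,X,Y)$.

**Lemma 1.**

*(a) $\Phi(A)\le\chi_A(y)\,\Phi(A\cup\{y\})$.*

*(b) If $|A|=g+1$, then $\sum_{|X|=n}\beta(X\mid A)\le(g\ell)^n$.*

*(c) Let $\beta_{X,Y}=\gamma^{|X|}\beta(X\mid u,v,j)\,\beta(Y\mid f_u,w,q,f_{j+1})$. Then $\sum_{X,Y}\beta_{X,Y}\le1$ and*
$$W(S)\le\gamma^{-3}\chi(u)\chi(v)\chi(j)\chi(w)\chi(q)\,\beta_{X,Y}\,W(S').$$
*The first three costs $\chi$ refer to $\mathbf x$, the fourth to $\mathbf h$, and the fifth to $\mathbf h\cup\{w\}$.*

*Proof.* Part (a) is the inequality $(1+x)(1+y)\le(1+\min(x,y))(1+x+y)$.

For (b), a gap of length $D\le\max(K,M)$ satisfies
$$\sum_{x=0}^D\frac1{(1+x)(1+D-x)}=\frac2{D+2}\sum_{x=1}^{D+1}\frac1x\le\frac\ell{1+D}.$$
By induction, inserting $n$ points into one gap multiplies the total weight by at most $\ell^n$. There are at most $g^n$ ways to distribute $n$ points among $g$ gaps.

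For (c), insert the five new points using (a), and then remove $X$ and $Y$. By (b), $\sum\beta_{X,Y}\le\sum_{n\ge1}(6\ell^2\gamma)^n\le1$. ∎

#### A.1.3. Concentration of the posterior

Numbers $\tau\le\tau'$ *separate* $f$ from $\mu$ on an interval $I$ if either $f\le\tau\le\tau'\le\mu$ throughout $I$, or $\mu\le\tau\le\tau'\le f$ throughout $I$. Call $f$ *typical* at round $t$ if $f_1\le3/4$ and every such separation satisfies
$$T(I)\,d(\tau,\tau')\le C_0\ell. \tag{A.2}$$
Write $\nu(I)=\sum_{i\in I}T_i\mu_i$. Let $\mathcal E_t$ be the event that $V(I)\ge\nu(I)-3\sqrt{\ell\nu(I)}$ for all intervals $I$. Round $t$ is *good* if $\mathcal E_t$ holds and $f^t$ is typical.

**Lemma 2.** *For a suitable absolute constant $C_0$, each round is good with probability at least $1-C/N$.*

*Proof.* For $\theta\ge0$, the process $\exp(\theta(\nu(I)-V(I))-\theta^2\nu(I)/2)$ is a supermartingale. Hence, outside an event of probability $K^2Ne^{-\ell}$, we have $\nu(I)-V(I)\le\nu(I)/(2n)+n\ell$ for all $I$ and all integers $1\le n\le N$. Taking $n=\lceil\sqrt{\nu(I)/\ell}\,\rceil$ gives $\mathcal E_t$. The case $\nu(I)\le\ell$ is trivial.

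For (A.2), it suffices to consider levels $\tau<\tau'$. We splice with $v=u$ and $w=q$, as follows.

- If $f\le\tau<\tau'\le\mu$ on $I$, take $q=\tau'$, $j=\max I$, and $u$ the last index with $f_u\ge q$.
- If $\mu\le\tau<\tau'\le f$ on $I$, take $q=\tau$, $u=\min I-1$, and $j$ the last arm with $f_j>q$.

In both cases $\psi(f')\ge\psi(f)$, and $q$ lies between $f_i$ and $\mu_i$ for all $i\in J=(u,j]$.

Fix the case and the tuple $(I,\tau,\tau',u,j,f_u,f_{j+1})$. There are at most $(KM)^C$ choices. Let $\mathcal S$ be the set of staircases producing this choice. Within $\mathcal S$, the pair $(X,Y)$ determines $f$ on $J$. Lemma 1(c) gives
$$\Pi_t(\mathcal S)\le(KM)^CQ_t,\qquad Q_t=\sum_{X,Y}\beta_{X,Y}\frac{L_J(f)}{L_J(q)},\qquad Q_1\le1,$$
where the sum is over the pairs arising from $\mathcal S$.

A pull of $i\in J$ multiplies $Q_t$ by $\hat f/q$ or by $(1-\hat f)/(1-q)$, where $\hat f$ is a weighted average of the values $f_i$. Since $q$ lies between $\hat f$ and $\mu_i$,
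$$\mu_i\sqrt{\frac{\hat f}q}+(1-\mu_i)\sqrt{\frac{1-\hat f}{1-q}}\le\sqrt{q\hat f}+\sqrt{(1-q)(1-\hat f)}\le e^{-d(q,\hat f)/8}.$$
On $I$ we have $d(q,\hat f)\ge d(\tau,\tau')$. Therefore $\mathbb E[\sqrt{Q_t}\,e^{T(I)d(\tau,\tau')/8}]\le1$. Since $\Pi_t(\mathcal S)\le\sqrt{\Pi_t(\mathcal S)}$, the probability of drawing from $\mathcal S$ while (A.2) fails for $(I,\tau,\tau')$ is at most $(KM)^Ce^{-C_0\ell/8}$. A union bound proves the claim for (A.2).

If $f_1>3/4$, use the second splice with $I=\{1\}$ and $\tau=1/2$. The ratio $\psi(f)/\psi(f')$ adds a factor $e^{-\ell^2/4}$ to the bound on $\Pi_t(\mathcal S)$. The total probability is then at most $(KM)^Ce^{-\ell^2/8}$. ∎

If $f$ is typical and a single number $y=\tau=\tau'$ separates $f$ from $\mu$ on $I$, then
$$\sum_{i\in I}T_i\,d(f_i,\mu_i)\le C\ell^2. \tag{A.3}$$
Indeed, $d(f_i,\mu_i)\le8d(f_i,y)+8d(y,\mu_i)$. The arms with $d(f_i,y)\ge x$ form an interval with at most $\min(N,C_0\ell/x)$ pulls, and so do the arms with $d(y,\mu_i)\ge x$. Integrating over $x\in(0,1]$ gives (A.3).

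**Lemma 3.** *Suppose that $\mathcal E_t$ holds, $f$ is typical, and $0\le p\le f\le q\le0.9$ on an interval $J$. Then $L_J(f)\le CL_J(q)$ in each of the following cases:*

*(a) $\mu\ge q+\ell(q-p)/4$ on $J$;*

*(b) $q\le2p$ and $T(J)(q-p)^2/p\le32/\ell$.*

*Proof.* Let $T,V,\nu$ refer to the interval $\{i\in J:f_i<\tau\}$. Then
$$\log\frac{L_J(f)}{L_J(q)}=\int_p^q\frac{T\tau-V}{\tau(1-\tau)}\,d\tau.$$

(a) Put $\bar\mu=\nu/T$ and $g=\bar\mu-\tau\ge\ell(q-p)/4$. The numerator is at most $3\sqrt{\ell T\bar\mu}-Tg\le9\ell\bar\mu/(4g)$. If $\bar\mu\le2\tau$, this is at most $C\ell\tau/g$. If $\bar\mu>2\tau$, the numerator is positive only when $T\le9\ell\bar\mu/g^2\le18\ell/g$, and it never exceeds $T\tau$. In both cases the integrand is at most $C\ell/g\le C/(q-p)$.

(b) The function $(x-3\sqrt{\ell x})_+$ is nondecreasing, so $T\tau-V\le(T\tau-\nu)_++3\sqrt{\ell T\tau}$. By (A.2),
$$(T\tau-\nu)_+\le T(q-p)+\int_0^\infty\min(T,C_0\ell p/x^2)\,dx\le T(q-p)+C\sqrt{\ell pT}.$$
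The log-likelihood ratio is thus at most $C(A+\sqrt{\ell A})$, where $A=T(J)(q-p)^2/p$. ∎

#### A.1.4. Draws that underestimate the optimal profit

Let $\alpha_t=1-a_{i_t}f^t_{i_t}/r^*$.

**Lemma 4.** $r^*\,\mathbb E\sum_{t\text{ good}}(\alpha_t)_+\lesssim B$.

*Proof.* Write $m=\mu_{i^*}$. We show that every power of two $\varepsilon\in[(mN)^{-1/2},1/8]$ satisfies
$$\mathbb E\,\#\{t\text{ good}:\alpha_t\ge4\varepsilon\}\lesssim\varepsilon^{-1}\sqrt{N/m}. \tag{A.4}$$
Since $(\alpha_t)_+\le8(mN)^{-1/2}+8\sum_\varepsilon\varepsilon\,\mathbb 1\{\alpha_t\ge4\varepsilon\}$, this bounds the quantity in the lemma by $\lesssim r^*\sqrt{N/m}=\sqrt{a_{i^*}P}$. The lemma then follows from (A.1).

Fix $\varepsilon$, and consider the staircases with $if_i\le(1-4\varepsilon)i^*m$ for all $i$.

**Step 1: the scale of the error.** Let $s$ be the largest number in $\{1/2,1/4,\dots\}$ such that $f_i\le(1-s)m$ for all $i\ge(1-s)i^*$. The number $2\varepsilon$ has this property, so $s\ge2\varepsilon$. Let $E_3$ be the set of arms in $[(1-\varepsilon)i^*,i^*]$. Then
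$$\chi(j)\le1+5si^*\le6(s/\varepsilon)|E_3|\qquad\text{for }j\in E_3. \tag{A.5}$$
For $s=1/2$, use the breakpoint $0$. Otherwise, maximality gives an arm $i\ge(1-2s)i^*$ with $f_i>(1-2s)m$. Its step ends at a breakpoint $x$ with $(1-2s)i^*\le x\le i^*/(1-2s)\le(1+4s)i^*$, which proves (A.5).

Let $k$ be the first arm with $f_k<m$. Then $k\le\min E_3$, and $k-1$ is a breakpoint. Let $z$ be the last arm with $\mu_z\ge(1+\ell s)m$, or $0$ if there is none. Optimality of $i^*$ gives $z\le i^*/(1+\ell s)<\min E_3$. Moreover
$$f_i>(1-2s)m\qquad\text{for }i\le z. \tag{A.6}$$
This is trivial for $s=1/2$. Otherwise it follows from $z\le(1-2s)i^*$ and the maximality of $s$.

For $i\le i^*$, define
$$e_i=\max\{|f_i-\mu_i|,\sqrt{m/N}\},\qquad d_i=\frac{e_i^2}{\max(f_i,\mu_i)}\le d(f_i,\mu_i)+\frac1N.$$
The number $m$ separates $f$ from $\mu$ on $[k,i^*]$. By (A.3), a typical $f$ therefore satisfies
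$$\sum_{i=k}^{i^*}T_id_i\le C\ell^2. \tag{A.7}$$

**Step 2: classes.** We partition the staircases into classes that do not depend on the data. Let $D(y)=\min_b|y-h_b|$, and note that $D(y)\le y$.

*Case I: $k\le z$.* The class is specified by $s$. Put $\zeta=m$ and $\Xi=\{z\}\times\{z\}\times E_3$.

*Case II: $k>z$.* Put $\sigma=\max\{D(\mu_k),\sqrt{m/N}\}\le\mu_k$. Let $U$ be the half-open dyadic interval that contains $\mu_k$ and has length in $(\eta\sigma/2,\eta\sigma]$. Define
$$Z=[z_0,z_1]=\{i\le\min E_3:\mu_i\in U\},\qquad\zeta=\mu_{z_0}.$$
Thus $k\in Z$. Let $E_1$ be the longest initial segment of $[z_0-1,k-1]$ whose size is a power of two. Let $E_2$ be the longest such final segment of $[k,z_1]$. The class is specified by $(s,U,|E_1|,|E_2|)$, and it determines $\Xi=E_1\times E_2\times E_3$. Since $k-1$ is a breakpoint,
$$\chi(u)\le2|E_1|\quad(u\in E_1),\qquad\chi(v)\le2|E_2|\quad(v\in E_2). \tag{A.8}$$

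The choice of $\sigma$ gives $e_i\ge\sigma/2$ on $Z$. For typical $f$ we also have $\sum_{i\in Z}T_id_i\le C\ell^2$. To see this, apply (A.3) separately to the arms where $f_i$ lies above $U$ and below $U$. If $f_i\in U$, then $D(\mu_k)<\sigma$, so $e_i=\sigma=\sqrt{m/N}$ and $d_i\le1/N$.

The interval $U$ meets $[m,(1+\ell s)m]$ and has length at least $\eta\sqrt{m/N}/2$. Since $s\sqrt{mN}\ge1$,
$$\#\{\text{classes with scale }s\}\lesssim s\sqrt{mN}. \tag{A.9}$$

**Step 3: splices.** For levels $y$ and $h$, let $H(y,h)=\{h\}$ if $h\le y+\eta D(y)$. Otherwise let $H(y,h)$ be the set of levels in $[y,y+\eta D(y)]$. If $h$ belongs to the current list of levels, then
$$\sum_{w\in H(y,h)}1/\chi(w)\ge\eta/3. \tag{A.10}$$
In the first case the sum is $1$. In the second there are at least $\max(1,\eta MD(y))$ terms, and each has $\chi(w)\le1+2MD(y)$.

Fix a class and $\xi\in\Xi$. We splice each $S$ in the class in all of the following ways.

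- In Case I, where $\xi=(z,z,j)$, take $u=v=k-1$ and $w=q\in H(m,f_u)$.
- In Case II, where $\xi=(u,v,j)$, take $w\in H(\mu_k,f_u)$ and $q\in H(m,w)$.

These splices are valid, because $f_u\ge w\ge q\ge m>f_{j+1}$. Also $w\le(1+\eta)/2$, so $\psi(f)\le2\psi(f')$.

Let $\mathcal B_\xi$ be the set of resulting staircases. For a fixed class, these sets are disjoint. In Case I, $u$ is the last breakpoint of $S'$ not exceeding $z$, and $j$ is the next one. In Case II, $u$ is the last breakpoint not exceeding $\max E_1$, and $v,j$ are the next two.

Let $J=(z,j]$ in Case I and $J=(u,j]$ in Case II. For each $i\in J$ there is a number $y_i$ between $f_i$ and $\mu_i$ such that
$$|f_i'-y_i|\le4\eta\min(e_i,y_i),\qquad\text{and }f_i,y_i\text{ are within }2e_i\text{ of the set }\{m,\zeta\}. \tag{A.11}$$
For $i>v$, take $y_i=m$ and use $q-m\le\eta D(m)\le\eta\min(m-f_i,m)$. The other arms lie in $(u,v]\subseteq Z$. For these, take $y_i=w$ if $w=f_u\le\mu_i$. Otherwise $|w-\mu_i|\le2\eta\sigma$, and we take $y_i=\mu_i$, using $\sigma\le2\min(e_i,\mu_i)$. In both cases $|\mu_i-\zeta|\le e_i$.

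**Step 4: a supermartingale for the likelihood ratios.** Let $\Gamma$ consist of the numbers in $(0,0.9)$ of the form $y$ or $y\pm(1+\eta)^n/M$, with $y\in\{0,m,\zeta\}$ and $n\ge0$ an integer. Then $|\Gamma|\le C\ell^3$. Every level $h\in(0,3/4]$ lies between points $h^-,h^+\in\Gamma$ with
$$|h^\pm-h|\le\eta\min(h,|h-m|,|h-\zeta|).$$

For $g,g':J\to\Gamma$, define
$$G_t(g,g')=\frac{L_J(g)}{L_J(g')}\exp\Big(-\sum_{i\in J}T_i\Delta_i\Big),\qquad\Delta_i=\frac{(g_i-g_i')(\mu_i-g_i')}{g_i'(1-g_i')}.$$
A pull of $i$ multiplies the likelihood ratio by a factor with mean $1+\Delta_i\le\exp(\Delta_i)$. Hence $G_t(g,g')$ is a supermartingale with initial value $1$.

For a multiset $X$ of integers between the first and last entries of $\xi$, let $G_t(X,\xi)=\sum_{g,g'}G_t(g,g')$. Here $g$ ranges over the functions that are constant on the pieces into which $X$ cuts $J$. Likewise $g'$ is constant on the at most two pieces into which $\xi$ cuts $J$. Define
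$$Q_t(\xi)=\sum_X(3\ell\gamma)^{|X|}\,\beta(X\mid\xi)\,G_t(X,\xi).$$
This supermartingale depends only on the class and on $\xi$. By Lemma 1(b),
$$Q_1(\xi)\le|\Gamma|^3\sum_{n\ge0}(6\ell^2\gamma|\Gamma|)^n\le2|\Gamma|^3.$$

We claim that, if $f$ is typical and is constant on the pieces cut by $X$, then
$$L_J(f)\le C\,G_t(X,\xi)\,L_J(f'). \tag{A.12}$$

First round $f'$. The likelihood of a constant is log-concave, so $L_I(h)\ge\min_\pm L_I(h^\pm)$ on each piece $I$. This gives $g'$ with $L_J(g')\le L_J(f')$.

Next round $f$. Write the log-odds of $h$ as a convex combination of the log-odds of $h^\pm$, with weights $\theta_\pm$. If $\mathrm{kl}$ is the Bernoulli relative entropy, then
$$\log L_I(h)=\sum_\pm\theta_\pm\big[\log L_I(h^\pm)+T(I)\,\mathrm{kl}(h,h^\pm)\big].$$
Let $g$ take the neighbour with the larger likelihood on each piece. By (A.11),
$$|g_i-f_i|\le2\eta\min(e_i,f_i),\qquad|g_i'-y_i|\le C\eta\min(e_i,y_i).$$

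Every $y$ between $f_i$ and $\mu_i$ satisfies
$$\frac{e_i\min(e_i,y)}y\le\frac{2e_i^2}{y+e_i}\le2d_i. \tag{A.13}$$
Taking $y=f_i$ shows that the relative entropy lost per pull of $i$ is at most $C\eta^2d_i$.

To bound $\Delta_i$, expand its numerator around $(f_i-y_i)(\mu_i-y_i)\le0$. Each term containing $g_i'-y_i$ is at most $C\eta e_i\min(e_i,y_i)$. The remaining term $(g_i-f_i)(\mu_i-y_i)$ obeys the same bound, since either $f_i\le y_i$ or $0\le y_i-\mu_i\le\min(e_i,y_i)$. The denominator is at least $cy_i$, so (A.13) gives $\Delta_i\le C\eta d_i$. Steps 1 and 2 give $\sum_JT_id_i\le C\ell^2=C/\eta$. This proves (A.12).

**Step 5: comparison of posterior masses.** Let $\mathcal C_t$ be the set of typical members of the class. We claim that, on $\mathcal E_t$,
$$\Pi_t(\mathcal C_t)\lesssim(s/\varepsilon)\,|\Xi|\,Q_t(\xi)\,\Pi_t(\mathcal B_\xi)\qquad\text{for every }\xi\in\Xi. \tag{A.14}$$

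In Case II, Lemma 1(c) together with (A.5), (A.8), (A.10) and (A.12) gives, for $S\in\mathcal C_t$,
$$\Pi_t(S)\lesssim(s/\varepsilon)\,|\Xi|\sum_{w,q}\beta_{X,Y}\,G_t(X,\xi)\,\Pi_t(S').$$
The map $(S,w,q)\mapsto(S',X,Y)$ is injective. Summing over $Y$ by Lemma 1(b), and then over $X$ and $S'$, gives (A.14).

In Case I the curve also changes on $[k,z]$. There we use Lemma 3(a) with $p=(1-2s)m$. It applies by (A.6), because $q\le m+\eta(m-f_k)\le(1+s)m$. These arms thus contribute at most a constant to the likelihood ratio.

Now split $X$ into $X_1=X\cap[u,z]$ and $X_2=X\cap(z,j]$, and apply (A.12) with $X_2$. With $x=\min(X_2\cup\{j\})$,
$$\beta(X\mid u,u,j)=\beta(X_1\mid u,x)\,\beta(X_2\mid u,j)\le\beta(X_1\mid u,x)\,\beta(X_2\mid z,z,j),$$
because $(1+j-u)/(1+x-u)$ is nondecreasing in $u$. The staircase $S'$ determines $u$, so we can sum as in Case II. The additional sum over $X_1$ costs at most $\sum_n(3\ell^2\gamma)^n\le2$. This proves (A.14).

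**Step 6: the spliced draws eliminate the class.** Let $I$ be the set of arms pulled by the staircases in $\bigcup_\xi\mathcal B_\xi$. It does not depend on the data. We claim that every member of the class has $I\subseteq[k,i^*]$ and $d_i\ge ms^2/18$ on $I$.

Since $jf_j'\ge(1-\varepsilon)i^*m$, a spliced staircase pulls either $j$ or, in Case II, $v$. Both lie in $[k,i^*]$ for every member of the class. If the pulled arm $i$ is at least $(1-s)i^*$, then $d_i\ge ms^2$ by the definition of $s$.

Otherwise the pulled arm is $v<(1-s)i^*$. Then $w\ge(1-\varepsilon)m/(1-s)\ge(1+s/2)m$. We also have $w\le\mu_v+3|U|$. Every member of the class has $f_v<m$ and $|U|\le2\eta e_v$. Hence $sm/2\le w-m\le2e_v$, and $d_v\ge e_v^2/(m+e_v)\ge ms^2/18$. This proves the claim.

By (A.7), $\mathcal C_t$ is therefore empty once $T(I)>\kappa:=C\ell^2/(ms^2)$.

Let $\bar Q_t$ be the average of $Q_t(\xi)$ over $\Xi$. Divide (A.14) by $Q_t(\xi)$, sum over $\xi$, and use disjointness and Jensen's inequality. On $\mathcal E_t$ this yields
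$$\Pi_t(\mathcal C_t)\lesssim(s/\varepsilon)\,\bar Q_t\,\Pi_t(i_t\in I)\,\mathbb 1\{T(I)\le\kappa\}.$$
The process $\bar Q_t$ is a nonnegative supermartingale for the filtration generated by the first $t-1$ rounds and the draw at round $t$. The time of the $n$-th pull in $I$ is a stopping time for this filtration. Optional stopping gives
$$\mathbb E\sum_t\bar Q_t\,\mathbb 1\{i_t\in I,\ T(I)\le\kappa\}\le(\kappa+1)\bar Q_1\lesssim\frac1{ms^2}.$$
Each class thus accounts for $\lesssim1/(\varepsilon ms)$ good rounds in expectation. Multiplying by (A.9) and summing over the at most $\ell$ values of $s$ proves (A.4). ∎

#### A.1.5. Draws that overestimate the pulled arm

Let $o_t=1-\mu_{i_t}/f^t_{i_t}$. Since $1-\delta_{i_t}=(1-\alpha_t)(1-o_t)$, we have $\delta_{i_t}\le(\alpha_t)_++(o_t)_+$. Call round $t$ *optimistic* if $o_t>0$ and $\alpha_t<\min(o_t,1/2)$. Every other round has $\delta_{i_t}\le2(\alpha_t)_+$.

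**Lemma 5.** *The expected regret in good optimistic rounds is $\lesssim B+\sqrt{B(B+\overline R_N)}$.*

*Proof.* **Step 1: types.** In an optimistic round, write $i=i_t$ and $p=f^t_i$. Let $\varepsilon$ be the largest power of two not exceeding $\min(o_t/2,1/64)$. Let $\tau$ be the integer power of $1+\varepsilon$ with $\tau\le p<(1+\varepsilon)\tau$. We call $(\varepsilon,\tau)$ the type of the draw. It satisfies
$$\delta_i\le64\varepsilon,\qquad\mu_i\le(1-\varepsilon)\tau,\qquad\tau\ge r^*/4.$$
Rounds with $\varepsilon<\varepsilon_0$ cost at most $128B$ in total. Fix a type with $\varepsilon\ge\varepsilon_0$ that some staircase has, and put
$$A_\tau=\{i':|\mu_{i'}/\tau-1|\le4\varepsilon\}.$$
If $\varepsilon<1/64$, then $\alpha_t<o_t<4\varepsilon$. In that case $i\in A_\tau$, $\delta_i\le8\varepsilon$, and $|\log(a_i\tau/r^*)|\le C\varepsilon$.

Let $y_0$ and $y_1$ be the smallest and largest arms that a draw of this type can pull. Then $\mu\le(1-\varepsilon)\tau$ from $y_0$ onwards. Also $\log(y_1/y_0)\le C\ell\varepsilon$, which for $\varepsilon=1/64$ follows from $y_1\le K$.

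**Step 2: moving the pull to the left.** Let $\rho_t$ be the largest power of two $\rho$ such that $\rho\le\eta\varepsilon$ and $\rho^2\tau T(A_\tau)\le1/\ell$. It is known before round $t$ and is nonincreasing in $t$.

For each possible $\rho$, cover $[y_0,y_1]$ by consecutive cells, starting at $y_0$. The cell $F$ starting at $y$ has size $\min(y-y_0+1,\lceil\rho y\rceil)$. Each cell either doubles $y-y_0+1$ or multiplies $y$ by at least $1+\rho$. There are therefore at most $C\ell\varepsilon/\rho$ cells. Define $F^-=(y-|F|,y]\subseteq[y_0,y]$.

Suppose that $\mathcal E_t$ holds and $\rho_t=\rho$. Let $S$ be a typical staircase of the fixed type that pulls $i\in F$. Choose $j\in F^-$ and a level $q\in[(1+3\rho)p,(1+4\rho)p]$. The bounds $\varepsilon\ge2/P$ and $\tau\ge r^*/4$ give $\rho pM\ge N/(2\ell^2)\ge2$. Hence there are at least $\rho pM/2$ choices of $q$.

Since $(1-2\rho)i\le j\le i$, we have $jq>ip$, and so $f_j<q$. Splice with $w=q$, and with $u=v$ the last index such that $f_u\ge q$. The result $S'$ has $j$ as its unique best arm, and it determines $u$ and $q$. Because $i$ is a breakpoint of $S$ and $p$ is one of its levels,
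$$\chi(u)=\chi(v)=\chi(q)=1,\qquad\chi(j)\le2|F|,\qquad\chi(w)\le5\rho pM.$$
Also $\psi(f)\le2\psi(f')$, since $\rho\le\eta/64$.

On $J=(u,j]$ we have $p\le f<q\le(1+\varepsilon)p$. By (A.2), the arms of $J$ whose true rate lies outside $[(1-\varepsilon)p,(1+2\varepsilon)p]$ have at most $C\ell/(p\varepsilon^2)$ pulls. The other arms belong to $A_\tau$. Thus $T(J)p\rho^2\le2/\ell$, and Lemma 3(b) gives $L_J(f)\le CL_J(f')$.

Average Lemma 1(c) over $(j,q)$, and sum over $S$ using $\sum\beta_{X,Y}\le1$. We obtain
$$\Pi_t(\text{typical, of type }(\varepsilon,\tau),\ i_t\in F)\lesssim\Pi_t(i_t\in F^-).$$
The draws on the left satisfy $\mu\le(1-\varepsilon)\tau<\tau\le f$ on $F^-$. By (A.2), the left side vanishes once $T(F^-)>\kappa:=C_0\ell/(\tau\varepsilon^2)$. The pair $(\rho,F)$ therefore accounts for $\lesssim\kappa\,\mathbb P(\rho_N\le\rho)$ good rounds of this type in expectation.

Let $\bar T_\tau$ be the expected total number of pulls in $A_\tau$. Summing over $F$ and $\rho$ bounds the expected number of good rounds of this type by
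$$\lesssim\kappa\varepsilon\,\mathbb E[1/\rho_N]\lesssim\kappa\big(1+\varepsilon\sqrt{\tau\bar T_\tau}\big).$$
Their expected regret is thus
$$\lesssim\frac{r^*}{\tau\varepsilon}+r^*\sqrt{\bar T_\tau/\tau}. \tag{A.15}$$

**Step 3: summing over types.** For fixed $\varepsilon$, let
$$\theta_\tau=\min\Big\{\varepsilon,\ \varepsilon_0+\min_{i\in A_\tau}\delta_i\Big\}\in[\varepsilon_0,\varepsilon],$$
with $\theta_\tau=\varepsilon$ if $A_\tau$ is empty. We claim that
$$\sum_\tau r^*\theta_\tau\bar T_\tau\le C(B+\overline R_N),\qquad\sum_\tau\frac{r^*}{\tau\theta_\tau}\le C\ell B. \tag{A.16}$$
The first inequality holds because each arm belongs to a bounded number of the sets $A_\tau$.

For the second, the terms with $\theta_\tau=1/64$ are bounded by a geometric series with sum at most $C$. Every other $\tau$ has an arm $i\in A_\tau$ with $\delta_i\le8\theta_\tau$. This follows from the definition when $\theta_\tau<\varepsilon$, and from Step 1 when $\theta_\tau=\varepsilon$.

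Group these values of $\tau$ according to $\theta_\tau\in[\theta,2\theta)$, where $\theta=2^n\varepsilon_0$. The price interval $[(1-\theta)a_i,a_i]$ has length at least $c\theta r^*/\tau$ and is counted in $\lambda(17\theta)$. It lies within a factor $\exp(C\varepsilon)$ of $r^*/\tau$, so these intervals have bounded overlap. By (A.1), each group satisfies
$$\sum_\tau\theta r^*/\tau\le C\lambda(17\theta)\le CB\theta^2.$$
There are at most $\ell$ groups, which proves (A.16).

By (A.16) and the Cauchy–Schwarz inequality, the sum of (A.15) over $\tau$ is $\lesssim B+\sqrt{B(B+\overline R_N)}$. There are at most $\ell$ values of $\varepsilon$. ∎

#### A.1.6. Conclusion

By Lemma 2, rounds that are not good contribute at most $C\le CB$ to the regret. Lemmas 4 and 5 then give
$$\overline R_N\lesssim B+\sqrt{B(B+\overline R_N)}.$$
Solving for $\overline R_N$ gives $\overline R_N\lesssim B$. ∎

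### Appendix A.2. Proof of Theorem 2

We use a standard change of measure. If the regret on $\mu$ is at least $B$, take $\mu'=\mu$. Assume otherwise.

Choose $\varepsilon$ with $\varepsilon P\ge B/2$ and $\lambda(\varepsilon)\ge B\varepsilon^2/2$. Since $C_1\sqrt P\le B\le P^{2/3}$, we have $B\ge C_1^4$. For large $C_1$, it follows that $\varepsilon\le\sqrt{2/B}$ is small and $B\varepsilon\ge C_1^2/2\ge112$.

Let $\mathcal A$ be a maximal set of arms with $\delta_i\le\varepsilon$ whose prices differ pairwise by factors greater than $1+3\varepsilon$. Every price counted in $\lambda(\varepsilon)$ lies in $[(1-4\varepsilon)a_i,(1+3\varepsilon)a_i]$ for some $i\in\mathcal A$. Hence $\sum_{i\in\mathcal A}a_i\ge B\varepsilon/14$.

For $i\in\mathcal A$, let $\mu^i$ be obtained by raising $\mu$ to $(1+\varepsilon)r^*/a_i$ on
$$J_i=\{j\le i:\mu_j<(1+\varepsilon)r^*/a_i\}.$$
The previous member of $\mathcal A$ has rate at least $(1-\varepsilon)(1+3\varepsilon)r^*/a_i\ge(1+\varepsilon)r^*/a_i$. The sets $J_i$ are therefore disjoint.

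The curve $\mu^i$ is monotone and satisfies $\mu\le\mu^i\le(1+3\varepsilon)\mu\le(1+5/\sqrt B)\mu$. Its optimal profit is at most $2P$, and its function $\lambda$ is at most $\lambda(x)+x$ at every $x$. Thus $B(\mu^i)\le2B+\sqrt{2P}\le3B$.

Let $\theta$ be a small absolute constant, and let $\varepsilon_0=2B/P$. If $\theta\varepsilon\ge\varepsilon_0$, discard each $i$ for which $J_i$ contains an arm $j$ with $\delta_j\le\theta\varepsilon$. The interval $[(1-\theta\varepsilon)a_j,a_j]$ lies in $[(1-3\varepsilon)a_i,a_i]$ and is counted in $\lambda(2\theta\varepsilon)$. By bounded overlap and (A.1), the discarded prices sum to at most $C\theta B\varepsilon$. For small $\theta$, the remaining prices sum to at least $B\varepsilon/28$.

Under $\mu$, the remaining sets $J_i$ receive at most $2B/(\theta\varepsilon r^*)$ pulls in expectation. If $\theta\varepsilon\ge\varepsilon_0$, this holds because the regret is below $B$. Otherwise it holds because $N<2B/(\theta\varepsilon r^*)$. Averaging with weights $a_i$, we find an $i$ whose total number of pulls in $J_i$ satisfies
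$$\mathbb E_\mu T(J_i)\le\min\Big\{\frac N4,\ \frac{Ca_i}{\varepsilon^2r^*}\Big\}.$$

Each pull in $J_i$ contributes at most $8\varepsilon^2r^*/a_i$ to the relative entropy between the runs under $\mu$ and $\mu^i$. This relative entropy is therefore at most $C$. The event $\{T(J_i)\le N/2\}$ has probability at least $1/2$ under $\mu$. By data processing, it has probability at least $c$ under $\mu^i$.

Under $\mu^i$, each pull outside $J_i$ loses at least $\varepsilon r^*$. The regret on $\mu^i$ is thus at least $c\varepsilon P/2\ge cB/4$. ∎

### Appendix A.3. Proof of Theorem 3

Under the uniform prior, $f$ consists of the decreasing order statistics of $K$ uniform variables. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i|f_i-(1-a_i)|\le1/100$ with probability at least $1-2e^{-K/5000}$. On this event, and for large $K$, the best price lies in $(1/4,3/4)$. Moreover, each outcome at a price in that range has probability at least $1/5$.

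Let $\mathbb P_0$ be the law of the run when the true curve is drawn from the prior. Under $\mathbb P_0$, each posterior draw has the prior as its marginal law. A given round therefore posts a price outside $(1/4,3/4)$ with probability at most $2e^{-K/5000}$.

Consider a history that ends when such a price is first posted. The prior average of the likelihood of its outcomes is at least $5^{-N}/2$, whereas their likelihood under $\mu\equiv1/2$ is at most $1$. The conditional probabilities of the actions are the same under both laws. Under $\mu$, the probability of ever leaving $(1/4,3/4)$ is therefore at most $4N5^Ne^{-K/5000}$. This is at most $1/2$ when $K\ge CN$.

Every price below $3/4$ loses at least $1/8$ per round, so $\overline R_N\ge N/16$. ∎
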